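\documentclass[12pt]{article}

\usepackage{fullpage}
\usepackage{hyperref}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{enumerate}
\usepackage{times}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\eps}{\epsilon}
\newcommand{\diag}{\mathtt{diag}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\Net}{\mathcal{N}}

\title{Strictly Balancing Matrices to Inverse Polynomial Accuracy\\ is P-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\begin{abstract}
A matrix is strictly $\eps$-balanced if the norm of every row is within a
factor of $1+\eps$ of the norm of the matching column. It is weakly
$\eps$-balanced if the discrepancies are small compared with the weight of
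the whole matrix. Ostrovsky, Rabani, and Yousefi reach strict balance in
polynomial time by settling the indices one scale after another, from heavy
to light. We ask whether such a sequential process is necessary.

We show that it is, unless P can be parallelized. For every fixed $\delta>0$
and finite $p$, strictly $n^{-\delta}$-balancing an $n\times n$ zero-one
matrix in the $L_p$ norm is P-complete. If the entries may have polynomially
many bits, the problem is hard even for constant $\eps$, and also for
$p=\infty$. In contrast, we give a randomized NC algorithm for weak
$\eps$-balancing in the $L_1$ norm, for every inverse polynomial $\eps$.

Our construction also shows that it is P-hard to estimate a given entry of
the balanced form of a zero-one matrix, or of its doubly stochastic
(Sinkhorn) scaling, within a factor of $2^{n^{1-\delta}}$. A factor of
$2^{O(n\log n)}$ is trivial.
\end{abstract}

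\thispagestyle{empty}
\newpage
\setcounter{page}{1}

\section{Introduction}

\paragraph{Problem statement and motivation.}
To balance an $n\times n$ matrix $A$ is to find a positive diagonal matrix
$D$ for which each row of $DAD^{-1}$ has the same norm as the column with the
same index. Numerical libraries do this before they compute eigenvalues,
usually by Osborne's iteration~\cite{Osborne,parlett}. Two notions of
approximation are in use. The weak notion compares the discrepancies between
rows and columns with the sum of all entries, so it ignores indices of small
weight. The strict notion requires every index, however light, to be balanced
up to a factor of $1+\eps$.

Ostrovsky, Rabani, and Yousefi~\cite{ORYstrict} showed how to get from the
weak notion to the strict one. Their algorithm balances the matrix weakly,
contracts the heavy indices, and repeats on the lighter indices that remain.
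They bound the number of phases by $O(n\log w/\log n)$, where $w$ is the sum
of the entries divided by the least non-zero entry. The bound is linear in
$n$ even for zero-one matrices, because balancing can spread the entries over
exponentially many orders of magnitude. Each phase waits for the previous one.

Is this chain of phases a feature of one algorithm, or of the problem? One
could hope to treat all the scales at once. Balancing minimizes a smooth
convex function, and the analogous linear problem, solving a Laplacian
system, can be solved exactly in NC however widely its weights
vary~\cite{csanky}. We show that the chain belongs to the problem: the
successive scales of a balanced matrix can carry out the successive steps of
an arbitrary computation.

\paragraph{Our results.}
Fix any $\delta\in(0,1)$ and any finite $p$. We prove that strictly
$n^{-\delta}$-balancing a zero-one matrix in the $L_p$ norm is P-hard
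(Theorem~\ref{thm:zeroone}). The problem is solvable in polynomial
time~\cite{ORYstrict}, so it is P-complete. If the entries may have
polynomially many bits, then for every $p\in[1,\infty]$ it is P-hard to
bring the ratios of row norms to column norms within any constant factor, or
even within a factor of $2^{n^c}$ for a constant $c$
(Theorem~\ref{thm:large}). These hardness results say nothing about the case
where $1/\eps$ and $\log w$ are both $n^{o(1)}$.

Weak balancing behaves differently. For $K$-bit entries, we weakly
$\eps$-balance a matrix in the $L_1$ norm in randomized parallel time
polylogarithmic in $nK/\eps$, with polynomially many processors
(Theorem~\ref{thm:weak}). So for inverse polynomial $\eps$, the weak problem
is in RNC and the strict problem is P-complete. The dependence on $\eps$
cannot be improved drastically, as the weak problem also becomes P-hard at
$\eps=2^{-n^\delta}$, already for zero-one matrices.

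The reductions have two further consequences. First, for zero-one matrices it
is P-hard to estimate a single entry of the balanced matrix within a factor of
$2^{n^{1-\delta}}$, and the same holds for the doubly stochastic scaling
computed by Sinkhorn's algorithm (Theorem~\ref{thm:zeroone}). In both cases
all non-zero entries lie within a factor of $2^{O(n\log n)}$ of $1$. Second,
there is a lower bound that needs no complexity assumption. If the entries
are powers of two given by $O(\log n)$-bit exponents, then a streaming
algorithm with $\tilde O(n)$ bits of memory needs $\tilde\Omega(n^{1/5})$
passes to balance every index within a factor of two
(Corollary~\ref{cor:stream}).

\paragraph{Previous work.}
Kalantari et al.~\cite{khachiyan} gave a polynomial time algorithm for weak
balancing through convex programming. Faster high-accuracy algorithms for
balancing and scaling appear in~\cite{ALOW,CMTV,CKLPPS}. The convergence
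rate of Osborne's iteration to weak balance was bounded in~\cite{ORYweak},
and the bounds were improved by Altschuler and Parrilo~\cite{AP} and by Cai,
Altschuler, and Diakonikolas~\cite{CAD}. The last two papers also analyze
parallel versions, whose bounds on the number of rounds are polynomial in
$1/\eps$. Liu, Sidford, and Tu~\cite{LST} recently studied parallel
algorithms for a different problem, the scaling of $M$-matrices. For the
$L_\infty$ norm, Schulman and Sinclair~\cite{schulman} proved that a variant
of Osborne's iteration reaches strict balance in polynomial time. Schneider
and Schneider~\cite{schneider} compute an exact solution by contracting one
cycle after another; Theorem~\ref{thm:large} applies to their problem too.
Working down through the scales is also the basis of recent entrywise solvers
for diagonally dominant linear systems~\cite{FGY}. The lower bounds for
balancing that we are aware of concern Osborne's iteration
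itself~\cite{ORYweak,schulman}, and for scaling there are quantum query lower
bounds~\cite{quantum}. We know of no earlier P-hardness result for either
problem.

The closest hardness result is that of Goldschlager, Shaw, and
Staples~\cite{GSS} for maximum flow. As they do, we give the gates of a
circuit geometrically decreasing amounts of flow. Their reduction writes
exponentially large capacities into the input, and with unary capacities
maximum flow is in RNC~\cite{KUW}. Here a zero-one input suffices. A gap
between coarse and fine approximation is also known for positive linear
programs~\cite{LubyNisan,TrevisanXhafa}.

\paragraph{Our contribution.}
Think of $\log d_i$ as the voltage at node $i$. An entry $a_{ij}d_i/d_j$ is
then the current through a diode, and $L_1$ balance is Kirchhoff's current
law. It is a classical fact of circuit design that diodes and current sources
compute AND and OR. Three things stand between this picture and a reduction.

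The first is that diodes do not amplify, so any constant-factor loss per gate
destroys the signal in a deep circuit. We build gates whose loss is an
arbitrarily small inverse polynomial. The second is that a zero-one matrix
offers neither current sources nor small weights. We obtain both from long
paths. Five paths between two nodes hold a voltage proportional to their
length, and one more path across a large voltage draws an exponentially small
and almost constant current. The third is that an approximately balanced
scaling is not unique, and we may not assume that it keeps the later gates
light. A maximum principle deals with this. It traps every admissible scaling
between two explicit vectors, and it uses the balance of each light index in
an essential way.

\section{Preliminaries}\label{sec:preliminaries}

Throughout, $A=(a_{ij})$ is a non-negative $n\times n$ matrix with indices
$0,1,\dots,n-1$. Its rows and columns are written $a_{i,.}$ and $a_{.,i}$.
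The digraph $G_A$ has an arc $(i,j)$ for each non-zero $a_{ij}$, and $m$ is
the number of arcs. A matrix to be balanced has zero diagonal and a strongly
connected digraph. Logarithms are to base $2$ unless indicated otherwise.

\begin{definition}
Let $B=DAD^{-1}$, where $D=\diag(d_0,\dots,d_{n-1})$ is positive. Index $i$
is {\em $\eps$-balanced} in the $L_p$ norm if
$\|b_{i,.}\|_p/\|b_{.,i}\|_p$ lies in $[1/(1+\eps),1+\eps]$. The matrix $B$
is {\em strictly $\eps$-balanced} if all indices are $\eps$-balanced. It is
{\em weakly $\eps$-balanced} if
$$
\Big(\sum_i\big(\|b_{i,.}\|_1-\|b_{.,i}\|_1\big)^2\Big)^{1/2}\le\eps\sum_{i,j}b_{ij}.
$$
The corresponding computational problems ask for $D$, with rational entries.
\end{definition}

We call a problem {\em P-hard} if a monotone circuit with given input values
can be mapped in logarithmic space to an instance, in such a way that the
value of the circuit can be read in logarithmic space from any valid answer.
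Evaluating monotone circuits of fan-in two is
P-complete~\cite{goldschlager}. Thus an NC algorithm for a P-hard problem
would give $\mathrm{P}=\mathrm{NC}$, and an RNC algorithm would give
$\mathrm{P}\subseteq\mathrm{RNC}$.

We rely on the following known results.

\begin{lemma}[Eaves et al.~\cite{eaves}, Hartfiel~\cite{hartfiel}]\label{lm:exists}
If $G_A$ is strongly connected, then exactly one matrix of the form
$DAD^{-1}$ is balanced in the $L_1$ norm. It minimizes the sum of the entries
among all matrices of this form.
\end{lemma}

\begin{lemma}[Sinkhorn and Knopp~\cite{SK}]\label{lm:SK}
If a non-negative square matrix $\hat A$ has the same non-zero positions as
some doubly stochastic matrix, then exactly one matrix of the form
$\diag(u)\hat A\,\diag(v)$ with $u,v>0$ is doubly stochastic.
\end{lemma}

We call these two matrices the {\em balanced form} of $A$ and the {\em doubly
stochastic scaling} of $\hat A$.

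\begin{lemma}[Karp et al.~\cite{KUW}, Mulmuley et al.~\cite{MVV}]\label{lm:matching}
A minimum weight perfect matching in a graph with integer weights given in
unary can be found in RNC.
\end{lemma}

\begin{lemma}[Assadi, Chen, and Khanna~\cite{ACK}]\label{lm:ACK}
An $r$-pass streaming algorithm that reads the edges of an $N$-vertex graph,
and with probability at least $2/3$ finds its lexicographically first maximal
independent set, uses $\Omega(N^2/r^5)$ bits of memory.
\end{lemma}

It will be convenient to generalize matrices slightly. A {\em network} is a
strongly connected loopless multigraph with a distinguished node $0$, the
{\em ground}. Each arc $e=(u,v)$ has a weight $a_e>0$ and an integer length
$L_e\ge1$. For a vector $\x$ indexed by the nodes, the {\em current} on $e$ is
$$
I_e(\x)=a_e\cdot 2^{(x_u-x_v)/L_e}.
$$
Given $p$, let $R_i(\x)$ be the $L_p$ norm of the currents leaving $i$,
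divided by the $L_p$ norm of the currents entering $i$. A matrix is a network
with unit lengths, and for $x_i=\log(d_i/d_0)$ its currents are the entries
of $DAD^{-1}$.

The next lemma is a discrete maximum principle. The monotonicity behind it
was used for $L_\infty$ balancing by Schulman and Sinclair~\cite{schulman}.

\begin{lemma}\label{lm:compare}
Let $\theta\ge1$, and let $\x,\y^+,\y^-$ vanish at the ground. Suppose that
for every node $i\ne0$,
$$
R_i(\y^-)<1/\theta\le R_i(\x)\le\theta<R_i(\y^+).
$$
Then $\y^-\le\x\le\y^+$ in every coordinate.
\end{lemma}

\begin{proof}
Suppose that $\x-\y^+$ has a positive maximum, attained at $i$. Then $i\ne0$,
and $x_i-x_j\ge y^+_i-y^+_j$ for all $j$. Every arc leaving $i$ therefore has
at least as much current under $\x$ as under $\y^+$, and every arc entering
$i$ has at most as much. This gives $R_i(\x)\ge R_i(\y^+)>\theta$, a
contradiction. The lower bound follows in the same way from a positive
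maximum of $\y^--\x$.
\end{proof}

\section{Matrices with Large Entries}\label{sec:large}

We begin with the simpler of our two reductions, in which the scales are
written into the input.

\begin{theorem}\label{thm:large}
Fix $p\in[1,\infty]$. Let $\alpha>1$ be a constant, or let $\alpha=2^{n^c}$
for a constant $c\in\mathbb{N}$. Strict $(\alpha-1)$-balancing in the $L_p$
norm is P-hard, even if the non-zero entries are powers of two with
$O(n^2\log(\alpha n))$ bits.
\end{theorem}

Put $\tau=\lceil\log(\alpha n)\rceil$ and $S=8n\tau$. A {\em program}
specifies, for each $i\in\{2,\dots,n-1\}$, two non-empty sets
$P_i,Q_i\subseteq\{0,\dots,i-1\}$. Its values are
$$
y_0=0,\qquad y_1=S,\qquad
y_i=\tfrac12\Big(\max_{j\in P_i}y_j+\min_{k\in Q_i}y_k\Big),
$$
all of which lie in $[0,S]$. (This averaging rule is familiar from Richman
games~\cite{richman}.) The matrix $A$ of the program has the non-zero entries
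$$
a_{01}=2^{-S},\qquad a_{10}=2^{-3S},\qquad
a_{ji}=a_{ik}=2^{-2iS}\quad(i\ge2,\ j\in P_i,\ k\in Q_i).
$$
We say that an arc {\em belongs} to the larger of its two endpoints. Every
node $i\ge1$ has an arc from an earlier node and an arc to an earlier node,
so $G_A$ is strongly connected.

\begin{lemma}\label{lm:program}
If $DAD^{-1}$ is strictly $(\alpha-1)$-balanced in the $L_p$ norm, then
$|\log(d_i/d_0)-y_i|\le S/8$ for all $i$.
\end{lemma}

\begin{proof}
Set $y^\pm_i=y_i\pm i\tau$. Let $r_1=0$, and for $i\ge2$ let
$$
r_i=y_i-\min_{k\in Q_i}y_k=\max_{j\in P_i}y_j-y_i .
$$
Then $|r_i|\le S/2$. Fix $i\ge1$ and put $E=-2iS+r_i$. Under $\y$, the
largest current on an arc that belongs to $i$ and leaves $i$ is $2^E$. The
same holds for the arcs that belong to $i$ and enter $i$.

Passing from $\y$ to $\y^+$ raises $i$ by at least $\tau$ relative to every
earlier node. So under $\y^+$ some arc leaving $i$ has current at least
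$2^{E+\tau}$, and each entering arc that belongs to $i$ has current at most
$2^{E-\tau}$. An arc that belongs to a later node has current at most
$$
2^{-2(i+1)S+S+n\tau}=2^{-2iS-7S/8}\le2^{E-\tau}.
$$
Fewer than $n$ arcs enter $i$, so $R_i(\y^+)\ge4^\tau/n>\alpha$. Exchanging
the roles of entering and leaving arcs gives $R_i(\y^-)<1/\alpha$. By
Lemma~\ref{lm:compare}, $|\log(d_i/d_0)-y_i|\le i\tau\le S/8$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:large}]
Consider a monotone circuit with $N$ gates of arbitrary fan-in, in
topological order. We regard a false input as an empty OR and a true input as
an empty AND. Let $k=\lceil\log(8N)\rceil$. Each gate receives $k$
consecutive nodes $i_1,\dots,i_k$ of a program, so that $n=Nk+2$, and it is
represented by $i_k$. Let $J$ be the set of nodes that represent its
predecessors.

For an OR gate, let $i_0=0$, and put $P_{i_t}=J\cup\{0\}$ and
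$Q_{i_t}=\{i_{t-1}\}$ for $t=1,\dots,k$. Each step halves the distance from
the value to $\max_{j\in J\cup\{0\}}y_j$, so $y_{i_k}$ is within $2^{-k}S$ of
this maximum. For an AND gate, let $i_0=1$, and put $Q_{i_t}=J\cup\{1\}$ and
$P_{i_t}=\{i_{t-1}\}$. Then $y_{i_k}$ is within $2^{-k}S$ of
$\min_{j\in J\cup\{1\}}y_j$.

By induction, the value of a node that represents a gate is within
$N2^{-k}S\le S/8$ of $S$ if the gate is true, and of $0$ if it is false. By
Lemma~\ref{lm:program}, the gate represented by $i$ is true if and only if
$d_i/d_0>2^{S/2}$. Multiplying $A$ by $2^{2nS}$ does not affect balance, and
it makes the entries integers of $O(nS)=O(n^2\log(\alpha n))$ bits. The
construction and the final comparison take logarithmic space.
\end{proof}

The reduction spends only $O(\log N)$ indices on a gate, whatever its fan-in.
This yields a streaming bound. As usual, the algorithm has at least $\log n$
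bits of memory, and its answer is a function of its final memory state.

\begin{corollary}\label{cor:stream}
Fix $p\in[1,\infty]$. Suppose that the non-zero entries of $A$ are powers of
two, and that they arrive in arbitrary order, each given by its position and
an $O(\log n)$-bit exponent. An $r$-pass algorithm that strictly $1$-balances
$A$ in the $L_p$ norm with probability at least $2/3$ uses
$\Omega(n^2/(r^5\log^2n))$ bits of memory.
\end{corollary}

\begin{proof}
Given a graph on the vertices $1,\dots,N$, create for each vertex $v$ the gates
$$
\mathrm{in}_v=\bigwedge_u\mathrm{out}_u,\qquad
\mathrm{out}_v=\bigvee_u\mathrm{in}_u,
$$
where $u$ ranges over the neighbors of $v$ with $u<v$. Then $\mathrm{in}_v$ is
true exactly when $v$ is in the lexicographically first maximal independent
set. Apply the reduction with $\alpha=2$, so that $n=\Theta(N\log N)$. Each
edge of the graph contributes $2k$ entries that depend on that edge alone,
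and the other entries do not depend on the edges. A pass over the graph
therefore simulates a pass over $A$ with $O(\log n)$ extra bits. The matrix
$D$ reveals the values of all the gates, and Lemma~\ref{lm:ACK} applies.
\end{proof}

\section{Zero-One Matrices}\label{sec:zeroone}

In this section the input contains no scales, and balancing has to create
them. Our main theorem is the following.

\begin{theorem}\label{thm:zeroone}
Fix $\delta\in(0,1)$ and $p\in[1,\infty)$. The following problems are P-hard
for $n\times n$ zero-one matrices.
\begin{enumerate}[(a)]
\item Strict $n^{-\delta}$-balancing in the $L_p$ norm.
\item Weak $2^{-n^\delta}$-balancing.
\item Estimating a given non-zero entry of the balanced form within a factor
of $2^{n^{1-\delta}}$.
\item Estimating a given non-zero entry of the doubly stochastic scaling
within a factor of $2^{n^{1-\delta}}$, for matrices that satisfy the
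hypothesis of Lemma~\ref{lm:SK}.
\end{enumerate}
\end{theorem}

All four parts use one network. Take a monotone circuit with nodes
$1,\dots,N$ in topological order. Each node is either an input or a gate with
two distinct predecessors. Let $\val(g)=1$ if node $g$ is true and
$\val(g)=-1$ if it is false. We want the value of a node $o$. By appending two
nodes, we may assume that node $N$ is the OR of $o$ and a true input. Let
$S\ge500N^2$ be an integer, to be chosen later, and put
$$
L=2S,\qquad\mu=\frac1{20N},\qquad\lambda_g=10(N+g).
$$
Note that $\mu\lambda_g\le1$.

All the arcs of the network $\Net$ have weight $1$. A {\em supply of height}
$h\ne0$ is a node $s$ joined to the ground by five arcs of length $|h|$. If
$h>0$, four of them go from $0$ to $s$ and one goes back. If $h<0$, four go
from $s$ to $0$ and one goes back. The network consists of the ground and the
following parts.
\begin{itemize}
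\item An input $g$ is a supply of height $\val(g)S$.
\item An OR gate $g$ with predecessors $j,j'$ is a node with two {\em short
arcs} $(j,g),(j',g)$ of length $1$ and a {\em long arc} $(g,s_g)$ of length
$L$. Here $s_g$ is a new supply of height $\lambda_gL$.
\item An AND gate $g$ with predecessors $j,j'$ is a node with two short arcs
$(g,j),(g,j')$ of length $1$ and a long arc $(s_g,g)$ of length $L$. Here
$s_g$ is a new supply of height $-\lambda_gL$.
\end{itemize}
The network is strongly connected, by induction on $g$. It has at most $8N$
arcs, each of length at most $40NS$. In $\Net$, the ratios $R_i$ are always
taken in the $L_1$ norm.

\begin{lemma}\label{lm:network}
Suppose that $x_0=0$ and $2^{-\mu}\le R_i(\x)\le2^\mu$ for every node $i\ne0$
of $\Net$. Then $|x_g-\val(g)S|\le S/10$ for $g=1,\dots,N$.
\end{lemma}

\begin{proof}
For a sign $\sigma=\pm1$ we define a vector $\y=\y^\sigma$. Let $y_0=0$, and
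for a supply $s$ of height $h$ let $y_s=h+\sigma\mu|h|$. For a gate $g$ with
predecessors $j,j'$, let
$$
y_g=\begin{cases}
\max\{y_j,y_{j'}\}+\lambda_g+5\sigma&\text{if $g$ is an OR gate,}\\
\min\{y_j,y_{j'}\}-\lambda_g+5\sigma&\text{if $g$ is an AND gate.}
\end{cases}
$$
An input deviates from $\val(g)S$ by $\mu S$, and each gate adds at most
$20N+5$ to the deviation. Hence
\begin{equation}\label{eq:close}
|y_g-\val(g)S|\le\mu S+N(20N+5)\le S/10 .
\end{equation}
By Lemma~\ref{lm:compare} and~\eqref{eq:close}, it suffices to prove that
$R_i(\y^\sigma)^\sigma>2^\mu$ for both signs and all $i\ne0$.

Consider first the three arcs of a gate $g$. The logarithm of the current on
its long arc is $-\lambda_g\pm\mu\lambda_g\pm y_g/L$, and $|y_g|\le L$
by~\eqref{eq:close}. So this current lies in $[1/4,4]\cdot2^{-\lambda_g}$.
The larger of the currents on its short arcs is $2^{-\lambda_g-5\sigma}$ for
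an OR gate and $2^{-\lambda_g+5\sigma}$ for an AND gate. In particular, each
of the three currents is at most $2^{5-\lambda_g}$. A node other than $g$
meets at most one of these three arcs.

Now let $i=g$ be a gate. Apart from its own arcs, it meets only short arcs of
later gates. Their total current is at most
$$
\sum_{k\ge1}2^{5-\lambda_g-10k}\le\tfrac1{16}\cdot2^{-\lambda_g}.
$$
In units of $2^{-\lambda_g}$, the total currents at $g$ therefore satisfy
the following bounds.
$$
\begin{array}{c|c|c}
 &\text{leaving $g$}&\text{entering $g$}\\ \hline
\text{OR},\ \sigma=+1&\ge 1/4&\le 2/32+1/16\\
\text{AND},\ \sigma=+1&\ge 32&\le 4+1/16\\
\text{OR},\ \sigma=-1&\le 4+1/16&\ge 32\\
\text{AND},\ \sigma=-1&\le 2/32+1/16&\ge 1/4
\end{array}
$$
In each case $R_g(\y^\sigma)^\sigma\ge2>2^\mu$.

Finally, let $i=s$ be a supply. Whatever the sign of its height, its five
arcs carry a total of $2^{1+\sigma\mu}$ out of $s$ and $2^{1-\sigma\mu}$ into
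$s$. The arcs of gates that meet $s$ carry at most
$\sum_{g\ge1}2^{5-\lambda_g}\le2^{-10N}<\mu$ in total. Since
$2^{-\mu}\le1-\mu/2$, we get
$$
R_s(\y^\sigma)^\sigma>\frac{2^{1+\mu}}{2^{1-\mu}+\mu}\ge2^\mu. \qedhere
$$
\end{proof}

Replace each arc $e$ of $\Net$ by a directed path of $L_e$ arcs through new
nodes. Parallel arcs of $\Net$ have length at least $2$, so the result is a
simple digraph. Let $A_0$ be its adjacency matrix. Its order $n_0$ is at most
$250N^2S$.

To pad $A_0$ to a larger order $n$, we attach a directed cycle through the
ground and $n-n_0$ new nodes. Call the padded matrix $A$, allowing the case
$A=A_0$. The indices of $A_0$ other than $0$ are the {\em core indices}.
Padding does not change their rows or columns. Put
$$
\eps_0=\frac1{3200\,pN^2S}.
$$

\begin{lemma}\label{lm:strict}
Suppose that every core index of $B=DAD^{-1}$ is $\eps_0$-balanced in the
$L_p$ norm. Then $x_i=p\log(d_i/d_0)$ satisfies
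$|x_g-\val(g)S|\le S/10$ for $g=1,\dots,N$.
\end{lemma}

\begin{proof}
Each non-zero entry of $B$ satisfies $b_{ij}^p=2^{x_i-x_j}$. So the geometric
mean of the numbers $b_{ij}^p$ along the path that replaces $e$ is $I_e(\x)$.
Let $\theta=(1+\eps_0)^p$. An interior node of the path has one entering arc
and one leaving arc, so consecutive numbers on the path differ by a factor of
at most $\theta$. In particular, the first and the last are within a factor
of $\theta^{L_e-1}$ of $I_e(\x)$.

At a node $i\ne0$ of $\Net$, the sums $\sum_jb_{ij}^p$ and $\sum_jb_{ji}^p$
differ by a factor of at most $\theta$. Since $L_e\le40NS$ and
$\log\theta\le2p\eps_0$, we obtain
$$
|\log R_i(\x)|\le80NS\log\theta\le160\,pNS\eps_0=\mu .
$$
The claim follows from Lemma~\ref{lm:network}.
\end{proof}

\begin{lemma}\label{lm:weaktostrict}
If $B=DAD^{-1}$ is weakly $\eps$-balanced with $\eps\le1/(2n^2)$, then every
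core index is $\eps(2n^3)^{n_0}$-balanced in the $L_1$ norm.
\end{lemma}

\begin{proof}
Let $f=\sum_{ij}b_{ij}$. Each row sum of $B$ is within $\eps f$ of the
matching column sum. View $B$ as a flow, and decompose it into at most $n^2$
simple cycles together with simple paths of total value at most $n\eps f$.
The entries along any cycle have product $1$. So one of them is at most $1$,
and each cycle of the decomposition has value at most $1$. It follows that
$f\le n^3+n^2\eps f$, and hence $f\le2n^3$.

Every arc at a core index lies on a cycle of at most $n_0$ arcs. The entries
on this cycle have product $1$ and are at most $2n^3$, so each is at least
$(2n^3)^{1-n_0}$. Thus the row and column sums of a core index are at least
$(2n^3)^{1-n_0}$, and they differ by at most $2n^3\eps$.
\end{proof}

For doubly stochastic scaling we enlarge $A_0$ in a different way. Let
$M=100N$. For each index $i$ of $A_0$, add $M$ new indices
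$(i,1),\dots,(i,M)$. The zero-one matrix $\hat A$ agrees with $A_0$ on the
old indices, and its other non-zero entries are
$$
\hat a_{i,(i,k)}=\hat a_{(i,k),i}=\hat a_{(i,k),(i,k)}=1 .
$$
Put $\kappa=1/(M(M-1))$.

\begin{lemma}\label{lm:scaling}
The matrix $\hat A$ satisfies the hypothesis of Lemma~\ref{lm:SK}. Let
$\hat B=\diag(u)\hat A\,\diag(v)$ be its doubly stochastic scaling, and let
$x_i=\log(u_i/u_0)$. Then $|x_g-\val(g)S|\le S/10$ for $g=1,\dots,N$, and
$$
\hat b_{oN}\in[\kappa/2,\kappa]\cdot2^{x_o-x_N}.
$$
\end{lemma}

\begin{proof}
Take a small positive multiple of the balanced form of $A_0$, with row and
column sums $r_i<1$. Put $(1-r_i)/M$ in positions $(i,(i,k))$ and $((i,k),i)$,
and put $1-(1-r_i)/M$ in position $((i,k),(i,k))$. This is a doubly
stochastic matrix with the same non-zero positions as $\hat A$.

By uniqueness and symmetry, $\beta_i=\hat b_{i,(i,k)}$ does not depend on
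$k$. The column and row sums at $(i,k)$ force
$\hat b_{(i,k),(i,k)}=1-\beta_i$ and $\hat b_{(i,k),i}=\beta_i$. Therefore
$$
\kappa_i:=u_iv_i=\frac{\hat b_{i,(i,k)}\,\hat b_{(i,k),i}}{\hat b_{(i,k),(i,k)}}
=\frac{\beta_i^2}{1-\beta_i}.
$$
As $\beta_i\le1/M$, we have $\kappa_i\le\kappa$. On the old indices, the
non-zero entries of $\hat B$ are
\begin{equation}\label{eq:block}
\hat b_{ij}=\kappa_j\cdot2^{x_i-x_j}.
\end{equation}
In this block, row $i$ and column $i$ both sum to $c_i=1-M\beta_i$. So the
block is a circulation. It has a constant value $\phi_e$ on the path that
replaces an arc $e$ of $\Net$, and it decomposes into at most $8N$ simple
cycles. Each cycle has an arc $(i,j)$ with $x_i\le x_j$, so
by~\eqref{eq:block} its value is at most $\kappa$. Hence
$c_i\le8N\kappa\le1/(1000N)$, and
$$
\kappa_i\ge\beta_i^2=\kappa\,(1-c_i)^2\Big(1-\frac1M\Big)
\ge\kappa\Big(1-\frac\mu2\Big)\ge2^{-\mu}\kappa .
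$$
Taking the geometric mean of~\eqref{eq:block} along the path of $e$ gives
$\phi_e\in[2^{-\mu},1]\cdot\kappa I_e(\x)$. Since $\phi$ is a circulation in
$\Net$, every node satisfies $2^{-\mu}\le R_i(\x)\le2^\mu$. The first claim
now follows from Lemma~\ref{lm:network}, and the second
from~\eqref{eq:block}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:zeroone}]
In each part, $S$ and $n$ are polynomial in $N$, and the matrix can be
written down in logarithmic space.

For (a), take $S=500N^2$ and pad to an order $n$ with
$n^{-\delta}\le\eps_0$. By Lemma~\ref{lm:strict}, node $o$ is true if and
only if $d_o>d_0$.

For (b), take $p=1$ and the same $S$. Pad to an order $n$ that is a large
enough power of $N$ to ensure $2^{-n^\delta}(2n^3)^{n_0}\le\eps_0$. By
Lemmas~\ref{lm:weaktostrict} and~\ref{lm:strict}, the same test applies.

For (c) and (d), take $p=1$ and $S=(10^5N^3)^{\lceil1/\delta\rceil}$, and do
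not pad. The order $n$ of $A_0$ or $\hat A$ is at most $(10^5N^3/2)\cdot S$,
so $n^{1-\delta}\le S/2$. Node $N$ is always true. Thus, for the vector $\x$
of Lemma~\ref{lm:strict} or Lemma~\ref{lm:scaling},
$$
x_o-x_N\ge-S/5\ \text{ if $o$ is true},\qquad
x_o-x_N\le-9S/5\ \text{ if $o$ is false}.
$$
Entry $(o,N)$ of the balanced form of $A_0$ equals $2^{x_o-x_N}$. An estimate
within a factor of $2^{S/2}$ therefore exceeds $2^{-S}$ if and only if $o$ is
true. For $\hat A$, Lemma~\ref{lm:scaling} gives the same conclusion with the
threshold $\kappa2^{-S}$.
\end{proof}

The factor in (c) and (d) is close to the best possible. The entries of the
balanced form of a zero-one matrix are at most $n^2$, by
Lemma~\ref{lm:exists}. Every cycle has product $1$, so the non-zero entries
are at least $n^{-2n}$. In a doubly stochastic scaling $\hat B$ of a zero-one
matrix, every perfect matching of non-zero entries has the same product
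$\prod_iu_iv_i$. The logarithm of this product equals
$\sum_{ij}\hat b_{ij}\log\hat b_{ij}\ge-n\log n$. Every non-zero entry lies on
such a matching, so it belongs to $[n^{-n},1]$.

\section{Weak Balancing}\label{sec:weak}

It remains to show that, at inverse polynomial accuracy, the hardness is due
to strictness. Weak balancing can ignore all but a polynomial range of
weights, so the entries can be rounded to polynomially many units of flow.
Algorithm~\ref{alg:weak} applies the standard piecewise linear approximation
of a convex cost flow problem (see~\cite{HS}), with the unit of flow
determined by a maximum mean cycle.

\begin{algorithm}[ht]
\caption{WeakBalance($A$, $\eps$)}\label{alg:weak}
\begin{algorithmic}[1]
\State $T=\lceil8/\eps\rceil$, \ $q=1+1/T$, \ $U=50m^2T$, \ and
$\gamma_e=\lfloor\log_qa_e\rfloor$ for each arc $e$ of $G_A$
\State Let $\rho$ be the maximum mean of $\gamma$ over the cycles of $G_A$
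\State $\lambda=\lfloor\rho\rfloor-\lceil\log_q(4mT)\rceil$, \ and
$c(k)=\lambda+\lceil\log_qk\rceil$ for $k=1,\dots,U$
\State Replace each arc $e$ by $U$ copies of capacity $1$, the $k$-th with
cost $c(k)-\gamma_e$
\State Find an integral minimum cost circulation; let $z_e$ be the number of
copies of $e$ that it uses
\State Let $-x_i$ be the least cost of a residual path (possibly empty) that
ends at $i$
\State \textbf{return} $D=\diag(q^{x_0},\dots,q^{x_{n-1}})$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:weak}
Let $A$ have non-negative integer entries of at most $K$ bits, and let
$\eps\in(0,1)$. WeakBalance($A$, $\eps$) returns $D$ such that $B=DAD^{-1}$
satisfies
$$
\sum_i\big|\|b_{i,.}\|_1-\|b_{.,i}\|_1\big|\le\eps\sum_{i,j}b_{ij}.
$$
In particular, $B$ is weakly $\eps$-balanced. The algorithm has a Las Vegas
implementation that runs in expected parallel time polylogarithmic in
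$nK/\eps$, on a number of processors polynomial in $nK/\eps$.
\end{theorem}

For an arc $e=(u,v)$, write $t_e=\gamma_e+x_u-x_v$. Let $Z=q^{\rho-\lambda}$.
By the choice of $\lambda$, we have $4mT\le Z\le16mT$.

\begin{lemma}\label{lm:round}
Every arc $e=(u,v)$ satisfies
$z_e\le q^{-\lambda}b_{uv}\le q^2(z_e+1)$.
\end{lemma}

\begin{proof}
The residual graph has no negative cycle, so line~6 is well defined. By the
triangle inequality for shortest paths, $t_e\ge c(k)$ if the $k$-th copy of
$e$ is used, and $t_e\le c(k)$ if it is not. As $c$ is non-decreasing,
\begin{equation}\label{eq:slackness}
t_e\ge c(z_e)\ \text{ if }z_e\ge1,\qquad t_e\le c(z_e+1)\ \text{ if }z_e<U.
\end{equation}

We claim that $z_e<U$ for all $e$. Since $z$ is a sum of cycles,
$\sum_ez_et_e=\sum_ez_e\gamma_e\le\rho\sum_ez_e$. Together with the first
half of~\eqref{eq:slackness}, this gives $\sum_ez_e\ln(z_e/Z)\le0$. Each term
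of this sum is at least $-Z$, so each term is at most $mZ$. If $z_e\ge3Z$,
then $z_e\le z_e\ln(z_e/Z)\le mZ$. In any case $z_e\le3mZ<U$, as claimed.

Now~\eqref{eq:slackness} yields $z_e\le q^{t_e-\lambda}\le q(z_e+1)$ for
every arc. The lemma follows because $q^{t_e}\le b_{uv}\le q^{t_e+1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weak}]
Write $b'_e=q^{-\lambda}b_{uv}$. By Lemma~\ref{lm:round},
$0\le b'_e-z_e\le3b'_e/T+4$. Some arc of a maximum mean cycle has
$t_e\ge\rho$, so $\sum_eb'_e\ge Z\ge4mT$. Hence
$$
\sum_e(b'_e-z_e)\le\frac4T\sum_eb'_e .
$$
As $z$ is a circulation, the total discrepancy between the row and column
sums of $b'$ is at most twice the left-hand side. This proves the inequality
in the theorem.

All capacities, costs, and exponents in the algorithm are integers of
magnitude polynomial in $nK/\eps$. The powers of $q$ are computed by repeated
squaring, and the rounded logarithms by comparison with all relevant powers in
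parallel. Line~2 is computed from the diagonals of the first $n$ max-plus
powers of $(\gamma_e)$, and line~6 by repeated min-plus squaring.

For line~5, form a bipartite graph in which each side is the set of
unit-capacity arcs. Join the left copy of an arc $a$ to its right copy with
weight $0$. Also join it to the right copy of every arc that starts where $a$
ends, with weight equal to the cost of $a$. A perfect matching is a
permutation of the arcs, and the arcs that it moves form a circulation whose
cost is the weight of the matching. Conversely, every integral circulation
arises in this way from a decomposition into cycles. So
Lemma~\ref{lm:matching} implements line~5, after a common constant is added
to the weights to make them non-negative. We verify its answer by testing the
residual graph for a negative cycle, and repeat if the test fails.
\end{proof}

\end{document}
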